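# A Short Proof of the Hardness of Estimating the Size of Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Hendel, Anderson, Le Bodic and Pfetsch: unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm estimates the size of the Branch-and-Bound (B&B) tree of a binary program within a factor of 2. We reduce Subset Sum to a binary program with a single equation. A vertex of its relaxation has at most one fractional coordinate, so there is no branching rule to design or to analyze. The proof works for every constant factor. It applies to every B&B algorithm that computes vertex solutions, branches on a fractional variable, and uses no cuts, presolving or propagation. A separate argument extends the result for the special vertex packing algorithm of the original proof to every constant factor.

## 1 Introduction

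Someone who starts a solver on an integer program would like to know whether it will finish in minutes or in years. For a solver based on Branch-and-Bound (B&B), this depends mostly on the number of nodes in the search tree. Practical estimates of this number go back to the sampling method of Knuth [8] and include the online methods of Kilby et al. [7] and Hendel et al. [4].

Hendel et al. also proved that no polynomial-time estimate is always within a factor of 2, unless $\mathcal P=\mathcal{NP}$ [4, Theorem 4]. They design a B&B algorithm for vertex packing with overlapping branches, breadth-first search, and specially chosen half-integral solutions of the Linear Programming (LP) relaxation [10, 11, 12]. They then determine the exact size of its tree and recover the optimal value from an estimate of that size.

The closest later work is by Gläser and Pfetsch [3]. They show that the size of a *smallest* tree for a binary program with $p$ variables is hard to approximate within $2^{(1/2-\varepsilon)p}$, and they obtain similar results for rules such as most-infeasible branching. As we recall their method, it pads a satisfiability instance with a program that needs large trees. We follow this general plan and claim no credit for it. The difficulty with padding is that a given algorithm may branch on the padding even when a small tree exists, so its choices have to be controlled.

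We remove this step by writing the hard problem and the padding in *one equation*. The algorithm then never has more than one variable to branch on. Our contributions are:

- a proof of the theorem of Hendel et al. whose only outside ingredient is the $\mathcal{NP}$-completeness of Subset Sum. It holds for every constant factor and every plain LP-based B&B algorithm that branches on a fractional coordinate of a vertex solution (Theorem 3);
- for the same algorithms and from the same instances, the factor $2^{(1/2-\varepsilon)p}$ (Corollary 4);
- a separate proof for the vertex packing algorithm of [4], with any constant in place of 2 (Theorem 7).

The ingredients of the reduction are classical. The padding and its exponential lower bound come from the parity equation of Jeroslow [6], which Sharma [13] has also used as a gadget in reductions on configuring B&B. The single fractional coordinate is familiar from Dantzig's treatment of the knapsack relaxation [1].

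Section 2 contains the entire new proof. Section 3 is independent of it and treats the particular algorithm of [4]. Section 4 discusses the limits of the results.

## 2 Hardness of Estimating the Tree Size for a Single Equation

In this section, we turn a Subset Sum instance into a binary program whose tree is small if the answer is no and large if the answer is yes.

### 2.1 Standard Branch-and-Bound and a Specific Binary Program

We call a B&B algorithm for binary programs *standard* if it treats each node as follows. It solves the LP given by the original constraints, the bounds $[0,1]$ and the fixings of the node, and it obtains an optimal vertex if this LP is feasible. The node is a leaf if the LP is infeasible, the vertex is integral, or the LP value is no better than that of a known solution. Otherwise, the algorithm picks a fractional coordinate of the vertex and fixes it to 0 in one child and to 1 in the other.

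The choices of vertex, variable and next node are arbitrary. There are no cuts, presolving or propagation. We write $N(B,I)$ for the number of nodes that an algorithm $B$ creates on an instance $I$.

Given $a\in\mathbb Z_+^n$ and $b\in\mathbb Z_+$, the *Subset Sum* problem asks whether $a^\top x=b$ for some $x\in\{0,1\}^n$. It is $\mathcal{NP}$-complete [2]. For an odd number $k=2m+1$, let $I$ be the binary program with zero objective and the single constraint

$$
a^\top x+\frac{y_1+\dots+y_k}{k}=b+\frac12,\qquad x\in\{0,1\}^n,\ y\in\{0,1\}^k. \tag{1}
$$

After multiplication by $2k$, the left side is even and the right side is odd. Hence $I$ has no solution, and a node is a leaf exactly when its LP is infeasible.

### 2.2 Properties of the Tree

Let $B$ be any standard algorithm.

**Proposition 1.** *If $a^\top x=b$ has no binary solution, then $N(B,I)<2^{n+1}$.*

*Proof.* Let $(x,y)$ be the vertex found at a node. It has at most one fractional coordinate, since two could be perturbed in both directions while preserving the equation. The average of the $y_j$ lies in $[0,1]$, so $|a^\top x-b|\le\frac12$. An integral $x$ would therefore satisfy $a^\top x=b$, which is excluded. Thus the fractional coordinate always belongs to $x$, and the tree has depth at most $n$. □

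**Proposition 2.** *If $a^\top\bar x=b$ for a binary $\bar x$, then $N(B,I)\ge\binom{2m+1}{m}$.*

*Proof.* Take $y\in\{0,1\}^k$ with exactly $m$ ones, and follow the branches that agree with $(\bar x,y)$ down to a leaf. Raising any one zero of $y$ to $\frac12$ satisfies the equation in (1). Since the LP of the leaf is infeasible, all zeros of $y$ are fixed there. The leaf thus determines $y$, so different $y$ lead to different leaves. □

### 2.3 Hardness Result

As in [4], a *$c$-approximation algorithm* for $B$ takes an instance $I$ and computes, in time polynomial in its encoding size, an integer $\hat N$ with

$$N(B,I)/c\le \hat N\le c\,N(B,I).$$

**Theorem 3.** *Let $B$ be a standard B&B algorithm and $c\ge1$ a constant. Unless $\mathcal P=\mathcal{NP}$, there is no $c$-approximation algorithm for $B$, even on binary programs with a single equation.*

*Proof.* By enlarging $c$, we may assume $c=2^q$ for an integer $q$. Given a Subset Sum instance, construct (1) with $m=n+1+2q$. If the answer is no, Proposition 1 gives $\hat N<2^{n+1+q}$. If it is yes, Proposition 2 and $\binom{2m+1}{m}\ge2^m$ give $\hat N\ge 2^{m-q}=2^{n+1+q}$. One estimate therefore decides Subset Sum. □

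Theorem 4 of [4] excludes, for $c\le2$, an estimator that works for all B&B algorithms and all instances. It follows from Theorem 3 by taking any one standard algorithm. A larger choice of $m$ gives more.

**Corollary 4.** *For every fixed $0<\varepsilon<\frac12$, Theorem 3 also holds with $c=2^{(1/2-\varepsilon)p}$, where $p$ is the number of variables.*

*Proof.* Put $s=2^{n+1}$ and $\ell=\binom km\ge 2^k/(k+1)$. Since $p=n+k$, we have $c^2s\le 2^{2n+1+(1-2\varepsilon)k}$. This is at most $\ell$ if $m=Cn$ for a sufficiently large integer $C=C(\varepsilon)$. Then $\hat N<cs\le\sqrt{s\ell}$ if the answer is no, and $\hat N\ge\ell/c\ge\sqrt{s\ell}$ if it is yes. □

The constant $\frac12$ cannot be increased. A standard tree has between 1 and $2^{p+1}$ nodes, so the estimate $2^{\lceil p/2\rceil}$ is always within a factor of $2^{p/2+1}$.

## 3 Hardness for the Vertex Packing Algorithm

The proof in [4] establishes hardness for one particular algorithm $B_{\mathrm{VP}}$, which is not standard because it branches on edges. For completeness, we prove this case too. We keep the idea of [4] that the depth of the tree measures the integrality gap, but we need only a rough count of the nodes.

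### 3.1 The Algorithm $B_{\mathrm{VP}}$

For a simple graph $G=(V,E)$, let $\alpha$ be the maximum size of a vertex packing (stable set), and let

$$z=\max\{\mathbb 1^\top x:\ x_u+x_v\le1\text{ for all }\{u,v\}\in E,\ x\in[0,1]^V\}.$$

Every vertex of this polytope lies in $\{0,\frac12,1\}^V$ [10]. Each node of $B_{\mathrm{VP}}$ fixes some variables to 0 and thus corresponds to a face of the polytope.

Nodes are processed in breadth-first order. At each node, the algorithm computes an optimal vertex $x$ with as many integral coordinates as possible. It prunes the node if $\mathbb 1^\top x$ does not exceed the size of the best known packing. Otherwise, if $x$ is integral, it records $x$ as the best packing. In the remaining case, it picks any edge $\{u,v\}$ with $x_u=x_v=\frac12$ and creates two children, with $x_u=0$ and $x_v=0$, respectively. Such an edge exists, since otherwise a fractional coordinate could be raised to 1.

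### 3.2 Properties of the Tree

The next statement is Proposition 1 of [4]. The same principle underlies parameterized algorithms for vertex cover [5, 9]. We prove it by an exchange argument in the spirit of [11, 12].

**Proposition 5.** *The LP value of a child is that of its parent minus $\frac12$.*

*Proof.* Let $x$ be the vertex computed at the parent, let $H=\{v:x_v=\frac12\}$, and let the child fix $u\in H$. Lowering $x_u$ to 0 shows that the loss is at most $\frac12$. By half-integrality, it remains to exclude an optimal solution $y$ of the parent LP with $y_u=0$.

Given such a $y$, define

$$
w=\begin{cases}y&\text{on }H,\\ x&\text{off }H,\end{cases}
\qquad
w'=\begin{cases}x&\text{on }H,\\ (x+y)/2&\text{off }H.\end{cases}
$$

Both points satisfy the bounds, the fixings of the parent, and the constraints of edges with both or no ends in $H$. For an edge $\{i,j\}$ with $i\in H$ and $j\notin H$, we have $x_j=0$, so $w_j=0$ and $w'_i,w'_j\le\frac12$. Hence both points are feasible, and $w+2w'=2x+y$ shows that both are optimal.

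Now $w$ is integral off $H$ and at $u$. The optimal solutions that agree with $w$ in these coordinates form a nonempty face. Any vertex of this face has more integral coordinates than $x$, a contradiction. □

**Proposition 6.** *Let $d=2(z-\alpha)\in\mathbb Z_+$. Then $2^d\le N(B_{\mathrm{VP}},G)<2^{d+2}$.*

*Proof.* By Proposition 5, a node at depth $t$ has LP value $z-t/2$. For $t<d$ this exceeds $\alpha$, so the node is branched on. Hence there are $2^d$ nodes at depth $d$.

Branching loses no packing, so one of these nodes contains a maximum packing, which is an integral optimal vertex of its LP. The algorithm therefore knows a packing of size $\alpha$ before it processes depth $d+1$, and it prunes all nodes at that depth. □

These bounds also hold under the convention of [4] that no node at depth $d$ is branched on.

### 3.3 Hardness Result

**Theorem 7.** *Unless $\mathcal P=\mathcal{NP}$, there is no $c$-approximation algorithm for $B_{\mathrm{VP}}$ for any constant $c\ge1$.*

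*Proof.* Apply the estimator to the disjoint union of $r\ge4+2\log_2c$ copies of $G$. This multiplies $z$, $\alpha$ and $d$ by $r$, so Proposition 6 gives

$$|\log_2\hat N-rd|<2+\log_2c\le r/2 .$$

Thus $d$ is the integer nearest to $(\log_2\hat N)/r$. Solving one LP yields $z$ and hence $\alpha=z-d/2$, which is $\mathcal{NP}$-hard to compute [2]. □

Hendel et al. suggest that the inapproximability of vertex packing might allow their factor to be improved. Theorem 7 shows that disjoint copies already give every constant factor.

## 4 Conclusion and Outlook

For standard B&B algorithms, the hardness of tree size estimation follows from two observations about equation (1). If the Subset Sum instance has no solution, the search never branches on $y$. If it has one, the search must refute Jeroslow's equation. No structure theory of the relaxation, special branching rule, node order or exact node count is needed.

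Two limits remain. Theorem 3 uses large coefficients encoded in binary, while Theorem 7 uses 0/1 coefficients but concerns one algorithm. Also, neither theorem covers cuts or presolving, and a divisibility test would refute (1) at the root. It would be interesting to find an equally short proof for algorithms with these components.
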